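\documentclass[english,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{booktabs}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\he}{\widehat{\eta}}
\DeclareMathOperator{\atanh}{atanh}

\begin{document}

\title{Reaching the Trivial Fixed Point of Large Degree Poisson LDGM
Ensembles with a Second Moment Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the density evolution equations that arise in lossy
compression of a binary symmetric source by Low-Density
Generator-Matrix codes of rate $R$, with check degree $l$ and Poisson
code-bit degrees. Aref, Macris and Vuffray proved that, at fixed
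inverse temperature $\beta$ and for $l$ large enough, the iterations
started from a continuous density tend almost surely to the trivial
fixed point. We give a short proof of this theorem. For $l\geq3$, each
iteration after the first multiplies the second moment of the messages
by at most $8\beta^{2}/(Rl)$, whatever the initial distribution. The
only probabilistic tool is the characteristic function of a Poisson
sum. The generating function of the same sum gives a short proof of
their companion theorem, on the large degree limit for a binary
symmetric test-channel. As by-products, convergence to the trivial
fixed point extends to spatially coupled Poisson ensembles, and holds
for every $\beta>0$ once $l\geq5+4\pi/R$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} graph codes offer a route to lossy compression
with low complexity. For a binary symmetric source, Low-Density
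Generator-Matrix (LDGM) codes with check degree $l$ and Poisson
code-bit degrees approach the rate-distortion bound under optimal
encoding as $l$ grows \cite{WMM}. Aref, Macris and Vuffray \cite{AMV}
found by simulation that, after spatial coupling, belief propagation
guided decimation also comes close to this bound. They explained their
observation by the cavity method, which leads to six fixed point
equations. Two of these form a closed system with a trivial solution,
in which all messages vanish. If that solution is selected, the other
four collapse to density evolution over a binary symmetric channel
(BSC).

The main theorem proved in \cite{AMV}, Theorem~2 there, supports this
selection: for fixed rate $R$ and inverse temperature $\beta$, and for
$l$ large, the iterations of the closed system converge to the trivial
solution. The mechanism found in \cite{AMV} is that a code-bit message
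is of order one with probability at least of order $l^{-1/2}$, so that
a check node receives many weak inputs and sends a very weak output.
The proof \cite[App.~D]{AMV} makes this precise with a local limit
theorem, Chernoff bounds for the degree and for the number of weak
inputs, an induction involving two auxiliary recursions, and the
Borel-Cantelli lemma. We know of no other proof. The uniqueness
theorems for replica symmetric fixed points of diluted spin glasses in
\cite{Panchenko}, \cite{BCS} concern a different regime. In the
present notation they need $l(l-1)/R$ to be below a constant depending
on $\beta$, and this fails for large $l$.

Here we express the same mechanism by one inequality for the second
moment $v_{t}$ of a check message,
\[
v_{t+1}\leq\Bigl(1-\frac{1}{\sqrt{1+2\beta^{2}lv_{t}/R}}\Bigr)^{l-1}
\leq\frac{8\beta^{2}}{Rl}\,v_{t}.
\]
The point is that the characteristic function of a Poisson sum of
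symmetric variables lies \emph{above} that of the Gaussian with the
same variance. This holds for every degree and at every scale. Hence no
limit theorem and no tail bound is needed, and large and small messages
are treated together.

The ingredients have precedents. Our bound at the check node is the one
used in \cite{AMV}. Second moment recursions for spin glasses on trees
appear in \cite{CCST}, \cite{PP}. It is classical that a nonnegative
characteristic function gives a lower bound on the concentration
function; see \cite{EGZ}, where this is applied to symmetric infinitely
divisible laws. For the BSC we follow the mean soft bit and the
Bhattacharyya parameter, as is commonly done for parity-check codes
\cite{BM}, \cite{WKP}, \cite{HA}, and the preservation of channel
symmetry is standard \cite{RU}. Our contribution is to combine the
Gaussian comparison with the check node bound into a global
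contraction. The proofs do not rely on any result from these
references.

Section~\ref{sec:de} recalls the recursions. Section~\ref{sec:thms}
states our versions of the two theorems proved in \cite{AMV}, numbered
2 and 3 there. (Theorem~1 of \cite{AMV}, on free energies, is quoted
from \cite{HMU} and is not our subject.) Section~\ref{sec:coupled}
records some by-products, which are not needed for the two theorems.
Complete proofs are in the appendices; the main one is
Appendix~\ref{app:main}.

\section{Density Evolution for Poisson LDGM Ensembles\label{sec:de}}

Throughout, $R>0$, $0<\beta<\infty$, and $l\geq3$ is an integer. We
write
\[
\lambda=l/R,\qquad\theta=\tanh\beta.
\]

\subsection{Recursion for the Symmetric Source}

Given the law of a real random variable $\hh^{(0)}$, define the laws of
the code-bit messages $h^{(t)}$ and the check messages $\hh^{(t+1)}$,
$t\geq0$, by
\begin{align}
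h^{(t)} & \overset{d}{=}\sum_{a=1}^{r}\hh_{a}^{(t)},\label{eq:bit}\\
\hh^{(t+1)} & \overset{d}{=}\frac{J}{\beta}\atanh\Bigl(\theta
\prod_{i=1}^{l-1}\tanh\beta h_{i}^{(t)}\Bigr).\label{eq:check}
\end{align}
Here $r$ is Poisson with mean $\lambda$, the source bit $J$ is uniform
on $\{-1,+1\}$, subscripts denote copies, and all variables on a right
hand side are independent. This is the closed system of
\cite[Sec.~VI-A]{AMV} for the uncoupled ensemble, written with random
variables in place of densities.

The recursion specifies only the law at each time. Our almost sure
statements hold for \emph{every} realization of these laws on a common
probability space.

\subsection{Recursion for the Test-Channel}

The reduced cavity equations of \cite[Sec.~VI-C]{AMV} are again
\eqref{eq:bit} and \eqref{eq:check}, but with a biased sign,
\begin{equation}
\Prob\{J=\pm1\}=\frac{1\pm\theta}{2}.\label{eq:bias}
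\end{equation}
In this case we denote the messages by $\eta^{(t)}$ and $\he^{(t)}$,
and the initial condition is $\he^{(0)}=J$.

We call a real random variable $X$ \emph{channel symmetric} if
\begin{equation}
\E\,\varphi(-X)=\E[e^{-2\beta X}\varphi(X)]\label{eq:sym}
\end{equation}
for all Borel $\varphi\geq0$. In density notation this reads
$q(-x)=e^{-2\beta x}q(x)$. The word \emph{symmetric} alone means that
$X$ and $-X$ have the same law.

\section{Two Theorems on the Large Degree Regime\label{sec:thms}}

The first statement is the main result.

\begin{thm}
\label{thm:main} Consider \eqref{eq:bit} and \eqref{eq:check} with
uniform $J$ and an arbitrary initial law on $\mathbb{R}$. Set
$v_{t}=\E[(\hh^{(t)})^{2}]$. Then $v_{1}\leq1$ and
\begin{equation}
v_{t+1}\leq\frac{8\beta^{2}}{Rl}\,v_{t},\qquad t\geq1.
\label{eq:contraction}
\end{equation}
If $l>8\beta^{2}/R$, then $\hh^{(t)}\to0$ and $h^{(t)}\to0$ almost
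surely.
\end{thm}

Appendix~\ref{app:main} contains the proof. Theorem~2 of \cite{AMV}
asserts that for a continuous initial density there is an $l_{0}$ such
that $\hh^{(t)}\to0$ almost surely for all $l>l_{0}$. It follows with
$l_{0}=\max(2,\lceil8\beta^{2}/R\rceil)$. Since no condition is placed
on the initial law, the trivial fixed point is also the only one for
$l>l_{0}$.

The second statement is Theorem~3 of \cite{AMV}. It says that with a
biased sign and large degrees the check messages stay close to $J$ at
all times.

\begin{thm}
\label{thm:bsc} Consider the test-channel recursion started from
$\he^{(0)}=J$, with $R$ and $\beta$ fixed.
\begin{itemize}
\item[i)] For every $t\geq0$, both $\he^{(t)}$ and $\eta^{(t)}$ are
channel symmetric.
\item[ii)] Given $\delta,\epsilon>0$, there is an $l_{1}$ such that,
for all $l>l_{1}$ and $t\geq0$,
\begin{align*}
\Prob\{1-\epsilon\leq\he^{(t)}\leq1\}
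 & >\frac{e^{2\beta}}{1+e^{2\beta}}(1-\delta),\\
\Prob\{-1\leq\he^{(t)}\leq-1+\epsilon\}
 & >\frac{1}{1+e^{2\beta}}(1-\delta).
\end{align*}
\end{itemize}
\end{thm}

We prove it in Appendix~\ref{app:bsc}, again by following a single
expectation. The exact generating function of a Poisson sum takes the
place of the degree truncation and of Hoeffding's inequality in
\cite[App.~E]{AMV}.

\section{Coupled Ensembles and Discussion of the Temperature
Range\label{sec:coupled}}

In the coupled ensemble of length $L$ and window width $w$ there is one
law for each position $z$. For $1\leq z\leq L+w-1$, each summand of
$h_{z}^{(t)}$ in \eqref{eq:bit} is a copy of $\hh_{z-k}^{(t)}$. For
$1\leq z\leq L$, each input of $\hh_{z}^{(t+1)}$ in \eqref{eq:check} is
a copy of $h_{z+k}^{(t)}$. The shift $k$ is uniform on
$\{0,\dots,w-1\}$ and is drawn independently for each copy. Check
messages at positions outside $\{1,\dots,L\}$ are zero. The case
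$L=w=1$ is the uncoupled ensemble.

\begin{prop}
\label{prop:coupled} Consider the coupled recursion with uniform $J$,
any $L,w\geq1$, and arbitrary initial laws on $\mathbb{R}$. Set
$v_{t}=\max_{z}\E[(\hh_{z}^{(t)})^{2}]$. For $t\geq1$,
\begin{equation}
v_{t+1}\leq c_{l}\beta^{2}\lambda v_{t},\quad
c_{l}=\max_{0\leq y\leq1}\frac{2y^{l-2}(1-y)^{2}}{2-y}
\leq\frac{8}{l^{2}},\label{eq:sharp}
\end{equation}
and, if $l\geq4$,
\begin{equation}
v_{t+1}\leq\frac{4\pi\lambda}{(l-2)(l-3)}\,v_{t}.\label{eq:allbeta}
\end{equation}
If either factor is less than one, all messages tend to zero almost
surely. This is so for every $\beta$ when $l\geq5+4\pi/R$.
\end{prop}

See Appendix~\ref{app:coupled} for the proof. In particular, the degree
$l_{0}$ can be chosen independently of the temperature.

The bound \eqref{eq:sharp} is also useful at small degrees. Logarithmic
differentiation shows that the maximum is attained at the root of
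$(l-1)y(3-y)=2(l-2)$ in $[0,1]$, which gives Table~\ref{tab:range}. The
reduction of the cavity equations in \cite{AMV} assumes that the
trivial fixed point is unique for $\beta$ below the condensation
threshold $\beta_{c}$. The proved range contains all the numerical
estimates of $\beta_{c}$ in \cite[Tables~II and~III]{AMV}.

\begin{table}[t]
\centering
\caption{\label{tab:range}Range of convergence given by
\eqref{eq:sharp} for $R=1/2$. The last two rows are numerical estimates
from \cite{AMV}.}
\begin{tabular}{lccc}
\toprule
$l$ & $3$ & $4$ & $5$\\
\midrule
upper bound on $c_{l}$ & $0.1804$ & $0.0846$ & $0.0500$\\
convergence for $\beta$ up to & $0.96$ & $1.21$ & $1.41$\\
\midrule
$\beta_{c}$, uncoupled & $0.940$ & $1.010$ & $1.032$\\
$\beta_{c}$, largest coupled value & $0.958$ & $1.038$ & $1.067$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Both large degree theorems of \cite{AMV} come from the exponential
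transform of a Poisson sum. An imaginary argument gives the contraction
to the trivial fixed point, and a real argument gives the stability of
the test-channel messages.

Several questions remain. It is expected in \cite{AMV} that the trivial
fixed point attracts the iterations for all $l\geq3$, all rates and all
$\beta<\beta_{c}$; we obtain this only within the ranges of
Proposition~\ref{prop:coupled}. Our Gaussian comparison uses the
Poisson law, for which the theorems are stated, and would have to be
modified for other degree distributions. Finally, the results concern
density evolution only. They do not establish the validity of the
cavity method, threshold saturation, or the performance of the
decimation algorithm.

\appendices

\section{Proof of Theorem \ref{thm:main}\label{app:main}}

We begin with the Gaussian comparison. Below, $Z$ is a standard normal
variable independent of everything else.

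\begin{lem}
\label{lem:gauss} Let $h=\sum_{a=1}^{r}X_{a}$, where $r$ is Poisson
with mean $\lambda$ and the $X_{a}$ are i.i.d., symmetric and
independent of $r$. If $\lambda\E X_{1}^{2}\leq\sigma^{2}<\infty$, then
\begin{align}
\E\cos\xi h & \geq e^{-\sigma^{2}\xi^{2}/2},\qquad\xi\in\mathbb{R},
\label{eq:cf}\\
\E\tanh^{2}\beta h & \leq1-(1+2\beta^{2}\sigma^{2})^{-1/2}.
\label{eq:tanh}
\end{align}
\end{lem}

\begin{IEEEproof}
By symmetry $\E e^{i\xi X_{1}}=\E\cos\xi X_{1}$. Averaging its $r$-th
power over $r$, and using $1-\cos x\leq x^{2}/2$, we get
\[
\E\cos\xi h=e^{-\lambda\E(1-\cos\xi X_{1})}
\geq e^{-\sigma^{2}\xi^{2}/2}.
\]
Next, $\cosh x\leq e^{x^{2}/2}$ gives
\[
1-\tanh^{2}x\geq e^{-x^{2}}=\E\cos(\sqrt{2}\,Zx).
\]
Put $x=\beta h$ and apply \eqref{eq:cf} conditionally on $Z$, with
$\xi=\sqrt{2}\beta Z$. This yields
\[
1-\E\tanh^{2}\beta h\geq\E e^{-\beta^{2}\sigma^{2}Z^{2}}
=(1+2\beta^{2}\sigma^{2})^{-1/2},
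\]
which is \eqref{eq:tanh}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The function $\atanh$ is odd, and convex on $[0,1)$, so
$|\atanh(\theta u)|\leq\beta|u|$ for $|u|\leq1$. Thus in
\eqref{eq:check}
\begin{equation}
|\hh^{(t+1)}|\leq\prod_{i=1}^{l-1}|\tanh\beta h_{i}^{(t)}|.
\label{eq:product}
\end{equation}
Fix $t\geq1$. Then $v_{t}\leq1$ by \eqref{eq:product}, and $\hh^{(t)}$
is symmetric because of the factor $J$. So Lemma~\ref{lem:gauss}
applies to $h^{(t)}$ with $\sigma^{2}=\lambda v_{t}$. Squaring
\eqref{eq:product} and using independence,
\[
v_{t+1}\leq y^{l-1},\qquad y=1-(1+2\beta^{2}\lambda v_{t})^{-1/2}.
\]
The definition of $y$ gives $y(2-y)=2\beta^{2}\lambda v_{t}(1-y)^{2}$.
Hence
\begin{equation}
y^{l-1}=\frac{2y^{l-2}(1-y)^{2}}{2-y}\,\beta^{2}\lambda v_{t}
\leq\frac{8}{l^{2}}\,\beta^{2}\lambda v_{t},\label{eq:last}
\end{equation}
because $2-y\geq1$, and on $[0,1]$ the function $y^{l-2}(1-y)^{2}$ is
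largest at $y=1-2/l$, where it is at most $4/l^{2}$. Since
$\lambda=l/R$, this is \eqref{eq:contraction}.

If $l>8\beta^{2}/R$, then
$\E\sum_{t\geq1}(\hh^{(t)})^{2}=\sum_{t\geq1}v_{t}<\infty$. The random
series is therefore finite almost surely, and its terms tend to zero.
The same holds for $h^{(t)}$, whose second moment is $\lambda v_{t}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:bsc}\label{app:bsc}}

Set $T_{0}=1$ and $T_{t+1}=\prod_{i=1}^{l-1}\tanh\beta\eta_{i}^{(t)}$.
For every $t\geq0$ we can write
\begin{equation}
\tanh\beta\he^{(t)}=\theta JT_{t},\label{eq:JT}
\end{equation}
with $J$ independent of $T_{t}$ and $\E J=\theta$. In particular
$|\he^{(t)}|\leq1$.

\begin{IEEEproof}[Proof of (i)]
Property \eqref{eq:sym} holds for $X=0$. It passes to independent sums
(apply it to each summand in turn) and to mixtures, so \eqref{eq:bit}
preserves it.

With $U=\tanh\beta X$, property \eqref{eq:sym} is equivalent to
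$\E[U\mid|U|]=U^{2}$. Indeed, both say that, given a nonzero value of
$|X|$, the sign of $X$ is positive with probability $(1+|U|)/2$. This
second form passes to independent products, since
$\E[UV\mid|U|,|V|]=(UV)^{2}$, and it holds for $U=\theta J$ by
\eqref{eq:bias}. So $\he^{(0)}$ is channel symmetric and
\eqref{eq:check} preserves the property. Induction on $t$ gives (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Let $d_{t}=\E(1-T_{t})$ and $b_{t}=\E e^{-\beta\he^{(t)}}$. We use the
identity $e^{-x}=(1-\tanh x)\cosh x$ twice. First, by \eqref{eq:JT} and
$|\he^{(t)}|\leq1$,
\begin{equation}
b_{t}\leq(1-\theta^{2}\E T_{t})\cosh\beta
\leq\frac{1}{\cosh\beta}+d_{t}\cosh\beta.\label{eq:b}
\end{equation}
Second, the identity gives $1-\tanh x\leq e^{-x}$. For
$u_{i}\in[-1,1]$ we have $1-\prod_{i}u_{i}\leq\sum_{i}(1-u_{i})$, by
induction from $(1-u)(1-u')\geq0$. Therefore
\begin{equation}
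d_{t+1}\leq l\,\E e^{-\beta\eta^{(t)}}=l\,\E[b_{t}^{r}]
=l\,e^{-\lambda(1-b_{t})}.\label{eq:d}
\end{equation}

Put $\gamma=\frac{1}{2}(1-1/\cosh\beta)>0$ and
$\Delta=le^{-\gamma l/R}$, which tends to zero as $l\to\infty$. Take
$l$ so large that $\Delta\cosh\beta\leq\gamma$. If $d_{t}\leq\Delta$,
then $1-b_{t}\geq\gamma$ by \eqref{eq:b}, and so $d_{t+1}\leq\Delta$ by
\eqref{eq:d}. As $d_{0}=0$, we have $d_{t}\leq\Delta$ for all $t$.

Finally let $\tau=\theta^{-1}\tanh(\beta(1-\epsilon))<1$. By
\eqref{eq:JT}, $T_{t}\geq\tau$ implies
$1-\epsilon\leq J\he^{(t)}\leq1$. Independence and Markov's inequality
for $1-T_{t}\geq0$ give
\[
\Prob\{J=\pm1,\ T_{t}\geq\tau\}
\geq\frac{1\pm\theta}{2}\Bigl(1-\frac{\Delta}{1-\tau}\Bigr).
\]
Since $(1+\theta)/2=e^{2\beta}/(1+e^{2\beta})$, both inequalities in
(ii) hold once $l$ is also large enough that $\Delta<\delta(1-\tau)$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:coupled}\label{app:coupled}}

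\begin{IEEEproof}
Fix $t\geq1$ and put $\sigma^{2}=\lambda v_{t}\leq\lambda$. We may
assume $\sigma>0$, since otherwise all later messages vanish. The
summands of $h_{z}^{(t)}$ are drawn from a mixture of symmetric laws
with second moments at most $v_{t}$. Hence, given their shifts, the
inputs of a check node are independent and each satisfies
Lemma~\ref{lem:gauss} with this $\sigma$. The argument of
Appendix~\ref{app:main} now applies at each position, and
\eqref{eq:last} gives \eqref{eq:sharp}.

For \eqref{eq:allbeta} we use \eqref{eq:cf} with another test function.
Recall that $(1-|x|)_{+}=\E\cos Wx$ when $W$ has the Fej\'er density
$(1-\cos\xi)/(\pi\xi^{2})$. Take $W$ independent of the other
variables. For an input $h$ and $a>0$,
\begin{align*}
\Prob\{|h|<a\sigma\} & \geq\E\cos\frac{Wh}{a\sigma}
\geq\E e^{-W^{2}/(2a^{2})}\\
 & =\E\cos\frac{WZ}{a}=\E\Bigl(1-\frac{|Z|}{a}\Bigr)_{+}.
\end{align*}
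Let $\kappa=1/\sqrt{2\pi}$. For $x\geq0$,
\[
-\frac{d}{dx}\ln\Prob\{|Z|>x\}
=\Bigl(\int_{0}^{\infty}e^{-xs-s^{2}/2}\,ds\Bigr)^{-1}\geq2\kappa,
\]
so $\Prob\{|Z|>x\}\leq e^{-2\kappa x}\leq(1+\kappa x)^{-2}$.
Consequently
\[
\Prob\{|h|\geq a\sigma\}\leq\frac{1}{a}\int_{0}^{a}\Prob\{|Z|>x\}\,dx
\leq\frac{1}{1+\kappa a}.
\]
The output of \eqref{eq:check} has absolute value at most
$\min_{i}|h_{i}^{(t)}|$. By independence of the inputs,
\[
v_{t+1}\leq\sigma^{2}\int_{0}^{\infty}
\frac{2a\,da}{(1+\kappa a)^{l-1}}=\frac{4\pi\sigma^{2}}{(l-2)(l-3)},
\]
which is \eqref{eq:allbeta}. Its factor is less than one for
$l\geq5+4\pi/R$, because $(l-2)(l-3)>l(l-5)$. Almost sure convergence
follows from $\sum_{t\geq1}v_{t}<\infty$ as in Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{thebibliography}{12}

\bibitem{WMM}
M.~J. Wainwright, E.~Maneva, and E.~Martinian, ``Lossy source
compression using low-density generator matrix codes: Analysis and
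algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~3,
pp.~1351--1368, 2010.

\bibitem{AMV}
V.~Aref, N.~Macris, and M.~Vuffray, ``Approaching the rate-distortion
limit with spatial coupling, belief propagation, and decimation,''
\emph{IEEE Trans. Inf. Theory}, vol.~61, 2015; arXiv:1307.5210.

\bibitem{Panchenko}
D.~Panchenko, ``On the replica symmetric solution of the $K$-sat
model,'' arXiv:1304.6052, 2013.

\bibitem{BCS}
R.~Biswas, W.-K. Chen, and A.~Sen, ``On the replica symmetric solution
in general diluted spin glasses,'' arXiv:2410.15599, 2024.

\bibitem{CCST}
J.~T. Chayes, L.~Chayes, J.~P. Sethna, and D.~J. Thouless, ``A mean
field spin glass with short-range interactions,'' \emph{Commun. Math.
Phys.}, vol.~106, pp.~41--89, 1986.

\bibitem{PP}
R.~Pemantle and Y.~Peres, ``The critical Ising model on trees, concave
recursions and nonlinear capacity,'' \emph{Ann. Probab.}, vol.~38,
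no.~1, pp.~184--206, 2010.

\bibitem{EGZ}
Yu.~S. Eliseeva, F.~G\"otze, and A.~Yu. Zaitsev, ``Estimates for the
concentration functions in the Littlewood--Offord problem,''
arXiv:1203.6763, 2012.

\bibitem{BM}
D.~Burshtein and G.~Miller, ``Bounds on the performance of belief
propagation decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~1,
pp.~112--122, 2002.

\bibitem{WKP}
C.-C. Wang, S.~R. Kulkarni, and H.~V. Poor, ``Finite-dimensional bounds
on $\mathbb{Z}_{m}$ and binary LDPC codes with belief propagation
decoders,'' arXiv:cs/0610052, 2006.

\bibitem{HA}
C.-H. Hsu and A.~Anastasopoulos, ``Iterative decoding performance
bounds for LDPC codes on noisy channels,'' arXiv:cs/0607020, 2006.

\bibitem{RU}
T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge
University Press, 2008.

\bibitem{HMU}
S.~H. Hassani, N.~Macris, and R.~Urbanke, ``Threshold saturation in
spatially coupled constraint satisfaction problems,'' \emph{J. Stat.
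Phys.}, vol.~150, no.~5, pp.~807--850, 2013.

\end{thebibliography}

\end{document}
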